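# A short proof of the consistency of the depth-based CCTE for low levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that a vector $X$ of risk factors has depth at most $\alpha$. Armaut, Diel and Laloë obtained a rate of convergence for its plug-in estimator when $\alpha\to0$ and the sample sizes grow fast enough. They assume a sub-Gaussian deviation bound for the empirical depth, regularity near zero of the law of the depth of $X$, and a moment of order at least two for $Y$. We give a short, self-contained proof of their theorem. It rests on one application of Markov's inequality and on the probability that a single observation is misclassified. Under the same assumptions, it also gives a finite-sample bound and improves one of the three terms of the rate.

## 1. Introduction

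Many risk measures summarize a loss by its average over a set of adverse scenarios. For a real loss $X$, the standard example is the conditional tail expectation $\mathbb E[X\mid X>\mathrm{VaR}(\alpha)]$, where $\mathrm{VaR}(\alpha)$ is the quantile of order $1-\alpha$ (see [6]). When a cost $Y\in\mathbb R$ is driven by several risk factors $X\in\mathbb R^d$, one must first decide which scenarios are adverse. Di Bernardino, Laloë and Servien [7] used level sets of the distribution function of $X$. To avoid privileged directions, Armaut, Diel and Laloë [2] used those of a depth function $D$, and studied

$$
\mathrm{CCTE}_{D,\alpha}(Y,X):=\mathbb E[Y\mid X\in\mathcal L_D(\alpha)],\qquad \mathcal L_D(\alpha):=\{x\in\mathbb R^d: D(x,P_X)\le\alpha\},
\tag{1.1}
$$

at a fixed level $\alpha$. In [1, Theorem 3.2], they obtained a rate for the plug-in estimator of (1.1) as $\alpha\to0$, so that the conditioning event becomes rare. That theorem is the subject of this paper.

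The only earlier proof we know is the one in [1]. It follows the scheme of [2], itself adapted from [7], and inserts the conditional mean of $Y$ on the *estimated* level set between the estimator and its target. This leaves two differences of ratios and two random denominators, namely the true mass and the empirical mass of the estimated set. The first difference is treated with Hölder's inequality, a layer-cake formula and Jensen's inequality [1, Lemma 6.1]. The second is treated with conditional Chebyshev inequalities [1, Lemma 6.2]. Each part also needs an auxiliary limit theorem for its denominator.

We dispense with the intermediate conditional mean. Instead, we compare the observations selected by the estimator with those lying in the *true* level set. The sums over the true set have i.i.d. terms, and the effect of misclassification is bounded in $L^1$. After the denominator is cleared, one use of Markov's inequality concludes (Lemma 5.1). No conditional variance or auxiliary limit is needed, and neither a zero denominator nor a bounded $Y$ is a separate case. The argument also multiplies one term of the error bound by $\mathbb P(X\in\mathcal L_D(\alpha))^{1/2}$, which tends to zero.

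The ingredients are classical. Clearing the denominator is the usual way to study a ratio estimator (see [5, Chapter 6]). Bounding misclassification through a pointwise exponential inequality is the method of Audibert and Tsybakov [3, Lemma 3.1], used for density level sets by Rigollet and Vert [10]. In particular, inequality (5.4) below already occurs in [1]. We reprove it, and bound its right-hand side directly by a Gaussian integral.

Section 2 fixes the notation. Section 3.1 states the theorem, and Section 3.2 illustrates the method on the univariate Tukey depth. Section 4 concludes, and the complete proof is in Section 5. Appendix A, which the proof does not use, settles the order of two quantifiers in the hypothesis.

## 2. Notations

Random variables are defined on $(\Omega,\mathcal A,\mathbb P)$, and $\|\cdot\|_q$ is the norm of $L^q=L^q(\Omega)$. The exponent $1/(1-\gamma)$ means $\infty$ when $\gamma=1$. The symbols $\vee$, $\wedge$ and $\Delta$ stand for maximum, minimum and symmetric difference. We write $\mathcal P$ for the set of probability measures on $\mathbb R^d$, and $P=P_X$ for the law of $X$.

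Limits are taken as $\alpha\to0$, with sample sizes $n_1=n_1(\alpha)$ and $n_2=n_2(\alpha)$ tending to infinity. For positive numbers $r_\alpha$, we write $Z_\alpha=O_{\mathbb P}(r_\alpha)$ if, for each $\varepsilon>0$, there is $t>0$ such that $\mathbb P(|Z_\alpha|\ge t r_\alpha)\le\varepsilon$ for all sufficiently small $\alpha$.

## 3. Consistency of the CCTE estimator for low levels

### 3.1. General setting

A depth is a map $D:\mathbb R^d\times\mathcal P\to\mathbb R_+$ that is affine invariant, upper semicontinuous, non-increasing along rays from a deepest point, and vanishing at infinity (see [8]). As in [1], these axioms play no part in the proof.

Let $(\tilde X_i)_{i\le n_1}$ be an i.i.d. sample from $P$, with empirical measure $\tilde P_{n_1}$. Let $(Y_i,X_i)_{i\le n_2}$ be i.i.d. copies of $(Y,X)$, independent of the first sample. Put

$$
D(x):=D(x,P),\qquad D_{n_1}(x):=D(x,\tilde P_{n_1}),\qquad F(t):=\mathbb P(D(X)\le t).
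$$

As usual, $D(x)$ is taken to be measurable in $x$, and $D_{n_1}(x)$ jointly measurable in $x$ and the sample. With $\mathcal L_{n_1}(\alpha):=\{x:D_{n_1}(x)\le\alpha\}$ and $0/0=0$, the estimator is

$$
\widehat{\mathrm{CCTE}}^{\,n_1,n_2}_{D,\alpha}(Y,X):=\frac{\sum_{i=1}^{n_2}Y_i\mathbf 1_{X_i\in\mathcal L_{n_1}(\alpha)}}{\sum_{i=1}^{n_2}\mathbf 1_{X_i\in\mathcal L_{n_1}(\alpha)}}.
\tag{3.1}
$$

We denote its error by

$$
\mathcal E_\alpha:=\left|\widehat{\mathrm{CCTE}}^{\,n_1,n_2}_{D,\alpha}(Y,X)-\mathrm{CCTE}_{D,\alpha}(Y,X)\right|.
$$

**Assumption (H0).**

(i) There exist $c,c_0>0$ and $n_0\ge1$ such that, for all $n_1\ge n_0$ and $\varepsilon>0$,

$$
\sup_{x\in\mathbb R^d}\mathbb P\big(|D_{n_1}(x)-D(x)|>\varepsilon\big)\le c\,e^{-c_0n_1\varepsilon^2}.
$$

(ii) $F(0)=0$ and, for some $a>0$, $F$ is of class $C^1$ on $[0,a]$ and positive on $(0,a]$.

**Remark 3.1.** In [1], condition (i) is worded "for any $\varepsilon>0$, for $n_1$ large enough". The threshold $n_0$ must be understood as independent of $\varepsilon$. The proof in [1] uses it in this way, by taking $\varepsilon=|D(x)-\alpha|$ for all $x$ at a given $n_1$. Appendix A shows that the theorem is false if the threshold may depend on $\varepsilon$.

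For $\gamma\in[1/2,1]$, the three rates of [1] are

$$
u_{\alpha,n_2}:=n_2^{1/2}F(\alpha)^{2-\gamma},\qquad
v_{\alpha,n_1}:=F(\alpha)e^{c_0\gamma n_1\alpha^2},\qquad
w_{\alpha,n_1}:=n_1^{\gamma/2}F(\alpha)\Big(\max_{[0,2\alpha]}F'\Big)^{-\gamma}.
$$

We also set

$$
R_\alpha:=\big(F(\alpha)^{1/2}u_{\alpha,n_2}^{-1}\big)\vee v_{\alpha,n_1}^{-1}\vee w_{\alpha,n_1}^{-1},\qquad
C:=1+c^\gamma+c^\gamma(\pi/c_0)^{\gamma/2}.
$$

**Theorem 3.2.** *Assume (H0), and let $Y\in L^{1/(1-\gamma)}$ with $\gamma\in[1/2,1]$. For all $\alpha\in(0,a/2]$, $n_1\ge n_0$, $n_2\ge1$ and $t>0$,*

$$
\mathbb P(\mathcal E_\alpha\ge tR_\alpha)\le C\left(R_\alpha+\frac{2\|Y\|_{1/(1-\gamma)}}{t}\right).
\tag{3.2}
$$

*Hence $\mathcal E_\alpha=O_{\mathbb P}(R_\alpha)$ whenever $R_\alpha\to0$. In particular, if $u_{\alpha,n_2},v_{\alpha,n_1},w_{\alpha,n_1}\to\infty$, then*

$$
\mathcal E_\alpha=O_{\mathbb P}\big(u_{\alpha,n_2}^{-1}\vee v_{\alpha,n_1}^{-1}\vee w_{\alpha,n_1}^{-1}\big).
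\tag{3.3}
$$

The last assertion is Theorem 3.2 of [1]. We likewise recover Corollary 3.3 of [1], with the exponent $2-\gamma$ lowered to $3/2-\gamma$.

**Corollary 3.3.** *Assume (H0), $F'(0)>0$, and $Y\in L^{1/(1-\gamma)}$ with $\gamma\in[1/2,1]$. If $n_2^{1/2}\alpha^{3/2-\gamma}\to\infty$ and $n_1^{\gamma/2}\alpha\to\infty$, then*

$$
\mathcal E_\alpha=O_{\mathbb P}\left(\frac1{n_2^{1/2}\alpha^{3/2-\gamma}}\vee\frac1{n_1^{\gamma/2}\alpha}\right).
$$

### 3.2. Univariate Tukey depth

Let $d=1$, and let $X$ have a continuous distribution function $G$. The Tukey depth is

$$
HD(x,Q):=Q((-\infty,x])\wedge Q([x,\infty)),\qquad Q\in\mathcal P.
$$

**Example 3.4 (Two samples).** Since $G(X)$ is uniform on $[0,1]$, we have $F(t)=2t$ on $[0,1/2]$. For fixed $x$, almost surely no sample point equals $x$, and then

$$
|HD(x,\tilde P_{n_1})-HD(x,P)|\le|\tilde P_{n_1}((-\infty,x])-G(x)|.
$$

Hoeffding's inequality [9] states that $\mathbb P(|N/n-q|>\varepsilon)\le2e^{-2n\varepsilon^2}$ for $N\sim\mathrm{Bin}(n,q)$. Thus (H0) holds with $c=c_0=2$, and $F'(0)=2>0$.

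**Example 3.5 (One sample).** Lemma 5.1 does not require the level set to be estimated from independent data. Take $\tilde X_i=X_i$ and $n_1=n_2=n$ in (3.1), with $1/n\le\alpha<1/2$. The estimator then averages the costs attached to the $k=\lfloor n\alpha\rfloor$ smallest and the $k$ largest $X_i$. It is a two-sided version of the empirical marginal expected shortfall (see [4]).

The true level set contains the $N_-$ smallest and the $N_+$ largest $X_i$, where $N_\pm\sim\mathrm{Bin}(n,\alpha)$. So at most $|N_--k|+|N_+-k|$ observations are misclassified. By exchangeability, each is misclassified with probability at most

$$
2(\sqrt{n\alpha}+1)/n\le4\sqrt{\alpha/n}.
$$

For $Y\in L^{1/(1-\gamma)}$ with $\gamma\in[1/2,1]$, Lemma 5.1 therefore applies with $\rho\le3n^{-\gamma/2}\alpha^{\gamma/2-1}$. In particular, for bounded $Y$, the error is $O_{\mathbb P}((n\alpha)^{-1/2})$ as soon as $n\alpha\to\infty$.

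## 4. Conclusion

In our proof, the estimated level set enters through a single number, the probability of misclassifying one observation. The deviation bound, the smoothness of $F$ and the independence of the two samples serve only to bound that number. Any sharper bound, obtained for a particular depth, can be inserted in Lemma 5.1, as in Example 3.5. We do not address the optimality of the rates, nor the verification of (H0)(ii) for general multivariate depths.

## 5. Proofs

Throughout this section,

$$
p:=F(\alpha),\qquad m:=\mathrm{CCTE}_{D,\alpha}(Y,X),\qquad K:=\|Y\|_{1/(1-\gamma)},\qquad I_i:=\mathbf 1_{X_i\in\mathcal L_D(\alpha)}.
$$

Thus $\mathbb E[I_i]=p$ and $\mathbb E[Y_iI_i]=pm$.

**Proof of Theorem 3.2.** The probability $\delta:=\mathbb P(X_i\in\mathcal L_{n_1}(\alpha)\,\Delta\,\mathcal L_D(\alpha))$ does not depend on $i$. Lemma 5.1 below, with $n=n_2$ and $J_i=\mathbf 1_{X_i\in\mathcal L_{n_1}(\alpha)}$, gives

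$$
\mathbb P(\mathcal E_\alpha\ge s)\le\Big(1+\frac{2K}s\Big)\rho\quad\text{for all }s>0,\qquad \rho=p^{1/2}u_{\alpha,n_2}^{-1}+\frac{\delta^\gamma}p.
\tag{5.1}
$$

Lemma 5.2 with $b=\alpha$, together with $(x+y)^\gamma\le x^\gamma+y^\gamma$, gives

$$
\delta^\gamma/p\le c^\gamma(\pi/c_0)^{\gamma/2}w_{\alpha,n_1}^{-1}+c^\gamma v_{\alpha,n_1}^{-1}.
$$

Hence $\rho\le CR_\alpha$, and $s=tR_\alpha$ yields (3.2). If $R_\alpha\to0$, the right-hand side of (3.2) is arbitrarily small for large $t$ and small $\alpha$. Finally, (3.3) follows because $p\le1$. $\square$

**Lemma 5.1.** *Let $(Y_i,X_i)_{i\le n}$ be i.i.d. copies of $(Y,X)$, and suppose that $\gamma\in[1/2,1]$, $K<\infty$ and $p>0$. Let $J_1,\dots,J_n$ be any $\{0,1\}$-valued random variables such that $\mathbb P(J_i\ne I_i)\le\delta$ for every $i$. Set*

$$
\hat m:=\frac{\sum_iY_iJ_i}{\sum_iJ_i}\quad(0/0=0),\qquad \rho:=\frac{n^{-1/2}p^{\gamma-1/2}+\delta^\gamma}{p}.
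$$

*Then $\mathbb P(|\hat m-m|\ge s)\le(1+2K/s)\rho$ for all $s>0$.*

**Proof.** We may assume $\delta\le p$, since otherwise $\rho\ge p^{\gamma-1}\ge1$. Put $A:=\frac1n\sum_iY_iJ_i$ and $B:=\frac1n\sum_iJ_i$.

Let $Z_i=Y_i$ for all $i$, or $Z_i=1$ for all $i$. Write $J_i=I_i+(J_i-I_i)$. The variables $Z_iI_i$ are i.i.d., so their average has standard deviation at most $n^{-1/2}\|Z_1I_1\|_2$. Therefore

$$
\mathbb E\Big|\frac1n\sum_iZ_iJ_i-\mathbb E[Z_1I_1]\Big|\le\frac{\|Z_1I_1\|_2}{\sqrt n}+\max_i\|Z_i\mathbf 1_{J_i\ne I_i}\|_1.
\tag{5.2}
$$

For any event $H$, Hölder's inequality gives $\|Y_i\mathbf 1_H\|_1\le K\,\mathbb P(H)^\gamma$ and $\|Y_i\mathbf 1_H\|_2\le K\,\mathbb P(H)^{\gamma-1/2}$. Hence $|m|\le Kp^{\gamma-1}$, and the two cases of (5.2) give

$$
\mathbb E|A-pm|\le Kp\rho,\qquad \mathbb E|B-p|\le\sqrt{p/n}+\delta\le p^{2-\gamma}\rho,
\tag{5.3}
$$

where the last step uses $\delta\le p^{1-\gamma}\delta^\gamma$.

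Now $A=\hat mB$, even when $B=0$. So $|\hat m-m|\ge s$ implies $sB\le|A-mB|$, and then

$$
sp\le|A-mB|+s|B-p|\le|A-pm|+(|m|+s)|B-p|.
$$

By Markov's inequality and (5.3),

$$
\mathbb P(|\hat m-m|\ge s)\le\frac{Kp\rho+(Kp^{\gamma-1}+s)p^{2-\gamma}\rho}{sp}=\Big(\frac{2K}s+p^{1-\gamma}\Big)\rho.
$$

Since $p^{1-\gamma}\le1$, the lemma follows. $\square$

**Lemma 5.2.** *Assume (H0). If $n_1\ge n_0$, $\alpha,b>0$ and $\alpha+b\le a$, then*

$$
\delta:=\mathbb P\big(X_1\in\mathcal L_{n_1}(\alpha)\,\Delta\,\mathcal L_D(\alpha)\big)\le c\sqrt{\frac{\pi}{c_0n_1}}\,\max_{[0,\alpha+b]}F'+c\,e^{-c_0n_1b^2}.
$$

**Proof.** If $x$ belongs to the symmetric difference, then $\alpha$ lies between $D(x)$ and $D_{n_1}(x)$, so $|D_{n_1}(x)-D(x)|\ge|D(x)-\alpha|$. The bound in (H0)(i) is continuous in $\varepsilon$, so it also holds with "$\ge\varepsilon$" in place of "$>\varepsilon$". Moreover, $D(X_1)\ne\alpha$ almost surely by (H0)(ii). As $X_1$ is independent of the first sample, Fubini's theorem gives

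$$
\delta\le c\,\mathbb E\big[e^{-c_0n_1(D(X)-\alpha)^2}\big].
\tag{5.4}
$$

The event $\{D(X)>\alpha+b\}$ contributes at most $e^{-c_0n_1b^2}$ to this expectation. On $[0,\alpha+b]$ the law of $D(X)$ has density $F'$, so the remaining contribution is at most

$$
\Big(\max_{[0,\alpha+b]}F'\Big)\int_{\mathbb R}e^{-c_0n_1z^2}\,dz=\sqrt{\frac\pi{c_0n_1}}\,\max_{[0,\alpha+b]}F'.\qquad\square
$$

**Proof of Corollary 3.3.** For $\alpha\le a/2$, Lemma 5.2 with $b=a/2$ gives $\delta=O(n_1^{-1/2})$. Since $p\sim F'(0)\alpha$, the quantity $\rho$ in (5.1) is $O(r_\alpha)$, where

$$
r_\alpha:=n_2^{-1/2}\alpha^{\gamma-3/2}\vee n_1^{-\gamma/2}\alpha^{-1}\to0.
$$

Take $s=tr_\alpha$ in (5.1), with $t$ large. $\square$

## Appendix A. On the quantifiers in Assumption (H0)

We show that (3.3) can fail, even for a genuine depth, if $n_0$ in (H0)(i) is allowed to depend on $\varepsilon$. In dimension one, set

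$$
\mu(Q):=\sup_xQ(\{x\}),\qquad D(x,Q):=\big(HD(x,Q)-\mu(Q)^{1/4}\big)\vee0.
$$

Like $HD$, this function is affine invariant, upper semicontinuous and quasi-concave in $x$, and it vanishes at infinity. It is therefore a depth.

Let $P$ be uniform on $[0,1]$. Then $D(x)=HD(x,P)$ and $F(t)=2t$ on $[0,1/2]$, so (H0)(ii) holds. Almost surely $\mu(\tilde P_n)=1/n$, so Example 3.4 gives

$$
\sup_x\mathbb P(|D_n(x)-D(x)|>\varepsilon)\le2e^{-n\varepsilon^2/2}\qquad\text{for }n\ge(2/\varepsilon)^4.
$$

This is the weakened form of (H0)(i), with $c=2$ and $c_0=1/2$.

Take $Y=D(X)^{1/2}$, $\gamma=1$ and $n_1=n_2=n=\lceil\alpha^{-4}\rceil$. For small $\alpha$, each of $u_{\alpha,n}$, $v_{\alpha,n}$ and $w_{\alpha,n}$ is at least $1/\alpha$. Thus (3.3) would give $\mathcal E_\alpha=O_{\mathbb P}(\alpha)$.

However, $D_n(x)\le\alpha$ if and only if $HD(x,\tilde P_n)\le\beta$, where $\beta:=\alpha+n^{-1/4}\sim2\alpha$. So (3.1) coincides with the Tukey-depth estimator at level $\beta$. Inequality (3.2) applies to $HD$ at this level, with $R_\beta\le\alpha$, and shows that the estimator equals

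$$
\mathrm{CCTE}_{HD,\beta}(Y,X)+O_{\mathbb P}(\alpha)=\tfrac23\sqrt\beta+O_{\mathbb P}(\alpha).
$$

Its target is $\mathrm{CCTE}_{D,\alpha}(Y,X)=\frac23\sqrt\alpha$. Hence $\mathcal E_\alpha/\sqrt\alpha\to\frac23(\sqrt2-1)$ in probability, which rules out $\mathcal E_\alpha=O_{\mathbb P}(\alpha)$.
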